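\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\begin{document}

\title{A Short Analysis of Approximate Nash Equilibria in Shapley Network Design Games with Affine Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Nash Equilibria with Affine Costs}
\institute{}
\maketitle

\begin{abstract}
We study weighted Shapley network design games with $n$ players, $m$ edges and nonnegative affine edge costs $a_ex+b_e$. The least weight is $1$ and the total weight is $W$. Gan, Meng, Ren and Shi showed that these games have an $\alpha$-approximate pure Nash equilibrium with $\alpha=O(\log W)$, and that $\epsilon$-best response dynamics finds a $(1+\epsilon)\alpha$-approximate one in expected time polynomial in $1/\epsilon,\phi,W,n,m$ when the coefficients are independent and $\phi$-smooth. We derive both results from one concavity inequality and one union bound. The proof works for every $\alpha\geq1+\ln W$ and bounds the expected number of iterations by $4\phi(mW)^{3/2}/(\epsilon\alpha)$. The explicit bound printed by Gan et al.\ is nearly linear in $m$, although their argument gives a cubic one. We show that the printed bound is false when, as in their algorithm, the initial profile and the order of moves are arbitrary.
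\end{abstract}

\section{Introduction}\label{sec1}

When selfish users build a network together, each of them picks a route and pays a part of the cost of every edge on it. Anshelevich et al.\ \cite{adktwr} studied this situation as the \textit{Shapley network design game}. If the players have equal weights, the potential function of Rosenthal \cite{rwr} gives a \textit{pure Nash equilibrium} (PNE). If costs are divided in proportion to unequal weights, a PNE may fail to exist, as Chen and Roughgarden \cite{hctr} showed. One then asks for an \textit{$\alpha$-approximate pure Nash equilibrium} ($\alpha$-APNE), where nobody gains more than a factor $\alpha$ by changing routes.

Gan, Meng, Ren and Shi \cite{gmrs} considered edges whose cost is an affine function of their load. Their Theorem~1 gives an $\alpha_0$-APNE for
\[
\alpha_0=2\log_2(1+W+w_{max}),
\]
where $W$ and $w_{max}$ are the total and the largest weight, and the least weight is $1$. Their Theorem~2 concerns coefficients that are random in $[0,1]$ with densities at most $\phi$. It asserts that, with $n$ players and $m$ edges, repeated improvements by a factor above $(1+\epsilon)\alpha_0$ stop after
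\begin{equation}\label{printed}
O\big(\epsilon^{-1}W^3\phi\,n^2m\ln(W\phi nm)\big)
\end{equation}
iterations in expectation.

However, this expression needs a correction. The factor $n^2$ comes from Lemma~1 of \cite{gmrs}, in which $n$ counts pairs of independent random variables. That lemma is applied to the $m$ pairs of edge coefficients, so the argument gives
\begin{equation}\label{corrected}
O\big(\epsilon^{-1}W^3\phi\,m^3\ln(W\phi m)\big).
\end{equation}
In this paper we give short proofs of the existence theorem and of a bound stronger than (\ref{corrected}). We do not prove (\ref{printed}) in general, because it is false.

\subsection{Related Works}

For constant edge costs, Chen and Roughgarden \cite{hctr} introduced a logarithmic approximate potential and obtained an $O(\log w_{max})$-APNE. Gan et al.\ \cite{gmrs} adapted it by multiplying the whole affine cost by the logarithm of the load.

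Giannakopoulos and Po\c{c}as \cite{gp} built a general framework on potentials that integrate the cost per unit of weight, and on two-sided bounds for the contribution of one player. It covers constant unit costs, fair cost sharing and their conical combinations. Hence existence with a logarithmic factor for affine costs also follows from their results, even with $w_{max}$ in place of $W$. Our potential is of their integral form, and we use it as in their Lemma~1.

For unweighted games, Giannakopoulos \cite{yg} proved that approximate improvement dynamics takes smoothed polynomial time. He divides the range of the potential by its least decrease in one step. This ratio can have infinite expectation, so he truncates it at an exponential value and applies a stochastic domination lemma. Gan et al.\ \cite{gmrs} use the same probabilistic scheme. We borrow the counting step from \cite{yg}, and also the truncation in Proposition~\ref{free}.

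On the negative side, Anshelevich et al.\ \cite{adktwr} obtained exponentially long best response sequences from a counter, and our counterexample is a counter too. Michel and Scott \cite{ms} used many random weights to imitate prescribed ones in a smoothed lower bound for local Max-Cut, and we do something similar.

\subsection{Our contributions}

Our proof rests on two observations. First, a player's share of the linear term does not depend on the other players, so the logarithm is needed only on the constant term. The potential inequality then says that a concave function lies below a tangent and above a chord. This gives Theorem~\ref{exist} for all $\alpha\geq1+\ln W$, which includes $\alpha_0$. We need neither the cross terms and case distinction of \cite{gmrs} nor the goodness parameters of \cite{gp}.

Second, an edge is cheap only if both of its coefficients are small. When the two are independent, the reciprocal of the least cost share therefore has finite expectation, by a union bound. This gives Theorem~\ref{time} without truncation, stochastic domination or convolution of densities. The result implies (\ref{corrected}) always, and (\ref{printed}) whenever $m\leq n^4W^3$.

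Two further statements, not used in these proofs, complete the comparison with \cite{gmrs}. Proposition~\ref{free} gives a larger polynomial bound for $\phi$-smooth coefficients that needs no independence and does not involve $W$. This is the form announced in the abstract of \cite{gmrs}. Proposition~\ref{lower} refutes (\ref{printed}) for an arbitrary initial profile and order of moves, even if every move is a best response.

Section~\ref{sec2} fixes the notation. Sections~\ref{sec3} and~\ref{sec4} prove the two theorems, and Section~\ref{sec5} concludes. The two propositions are proved in the appendix.

\section{Model and Preliminaries}\label{sec2}

A \textit{weighted Shapley network design game} $\Gamma$ with affine costs has the following data.

\begin{itemize}
\item A directed graph $(V,E)$ with $m$ edges. We write $D\leq m$ for the largest number of edges on a simple path.
\item A set $\mathcal{N}$ of $n\geq2$ players. Player $i$ selects a simple path $P_i$ from a source $s_i$ to a sink $t_i\neq s_i$, and at least one such path exists.
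\item Weights $w_i$, normalized as in \cite{gmrs} by $\min_iw_i=1$, with sum $W$.
\item A cost function $c_e(x)=a_ex+b_e$ for each edge $e$, with $a_e,b_e\geq0$.
\end{itemize}

In a profile $P=(P_i)_{i\in\mathcal{N}}$, the load of $e$ is $w_e=\sum_{i:e\in P_i}w_i$. A user $i$ of $e$ pays the fraction $w_i/w_e$ of $c_e(w_e)$, so its total cost is
\begin{equation}\label{cost}
c_i(P)=\sum_{e\in P_i}\Big(a_ew_i+b_e\frac{w_i}{w_e}\Big).
\end{equation}
The paths of the other players form $P_{-i}$. A \textit{deviation} of $i$ from $P$ is a profile $P'=(P_i',P_{-i})$.

\begin{definition}\textbf{($\alpha$-approximate pure Nash equilibrium)}
A profile $P$ is an $\alpha$-APNE if $c_i(P)\leq\alpha c_i(P')$ for each player $i$ and each deviation $P'$ of $i$.
\end{definition}

\begin{definition}\textbf{($\phi$-smooth random variable)}
For $\phi\geq1$, a random variable is $\phi$-smooth if it takes values in $[0,1]$ and has a density bounded by $\phi$.
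\end{definition}

Throughout, $\beta=1+\ln W$. Note that $\beta\leq\log_2(2W)\leq2\log_2(1+W)\leq\alpha_0$.

\section{Existence of $\alpha$-APNE}\label{sec3}

\begin{theorem}\label{exist}
Every game $\Gamma$ with affine costs has an $\alpha$-APNE for each $\alpha\geq1+\ln W$, and in particular for $\alpha=\alpha_0$.
\end{theorem}

\begin{proof}
Let $h(x)=x$ on $[0,1]$ and $h(x)=1+\ln x$ for $x\geq1$, and put
\[
\Phi(P)=\sum_{e\in E}\big(a_ew_e+b_eh(w_e)\big).
\]
Let $1\leq w\leq y\leq W$. Since $h$ is concave and $h(0)=0$, on $[0,y]$ it lies below its tangent at $y$ and above its chord from $0$ to $y$. At the point $y-w$ this reads
\[
\frac wy\;\leq\;h(y)-h(y-w)\;\leq\;\frac wy\,h(y)\;\leq\;\beta\,\frac wy .
\]
Let $\Phi(P_{-i})$ be the value of $\Phi$ when player $i$ is removed. Taking $w=w_i$ and $y=w_e$ for $e\in P_i$, and comparing with (\ref{cost}), we get
\[
c_i(P)\leq\Phi(P)-\Phi(P_{-i})\leq\beta c_i(P).
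\]
A deviation $P'$ of $i$ has $P'_{-i}=P_{-i}$, and therefore
\begin{equation}\label{key}
\Phi(P)-\Phi(P')\geq c_i(P)-\beta c_i(P').
\end{equation}
If $P$ minimizes $\Phi$, the left side is at most $0$, so $P$ is a $\beta$-APNE. \qed
\end{proof}

\section{Compute the $(1+\epsilon)\alpha$-APNE}\label{sec4}

Fix $\epsilon>0$ and $\alpha\geq\beta$. We analyze the algorithm of \cite{gmrs} without any change.

\begin{algorithm}[h]
\caption{$\epsilon$-approximate best response dynamics ($\epsilon$-ABRD)}
\begin{description}
\item[Input:] A game $\Gamma$ and any profile $P$.
\item[Output:] A $(1+\epsilon)\alpha$-APNE.
\end{description}
\begin{enumerate}
\item As long as some player $i$ has a deviation $P'$ with $(1+\epsilon)\alpha c_i(P')<c_i(P)$, replace $P$ by any such $P'$.
\item Return $P$.
\end{enumerate}
\end{algorithm}

By (\ref{cost}), a best response is a shortest path for nonnegative edge lengths, so $n$ shortest-path computations suffice for one iteration. Let $T$ be the largest number of iterations over all initial profiles and all choices in Step~1.

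\begin{theorem}\label{time}
Let $\alpha\geq1+\ln W$. Suppose that, for each edge $e$, the coefficients $a_e$ and $b_e$ are $\phi$-smooth and independent of each other. Then
\[
\mathbb{E}[T]\leq\frac{4\phi W^{3/2}D\sqrt m}{\epsilon\alpha}\leq\frac{4\phi(mW)^{3/2}}{\epsilon\alpha}.
\]
\end{theorem}

\begin{proof}
By (\ref{cost}), every player always pays at least $\mu=\min_e(a_e+b_e/W)$. By (\ref{key}), an iteration therefore lowers $\Phi$ by more than $\epsilon\alpha c_i(P')\geq\epsilon\alpha\mu$. Since $h(x)\leq x$, we have $0\leq\Phi\leq2\sum_ew_e\leq2WD$. Hence
\[
T\leq\frac{2WD}{\epsilon\alpha}\cdot\frac1\mu .
\]
If $1/\mu>u$, then some edge has both $a_e<1/u$ and $b_e<W/u$, which has probability at most $mW\phi^2/u^2$. Thus
\[
\mathbb{E}\Big[\frac1\mu\Big]\leq\int_0^\infty\min\Big\{1,\frac{mW\phi^2}{u^2}\Big\}\,du=2\phi\sqrt{mW},
\]
and the theorem follows. \qed
\end{proof}

This completes the main argument. Theorem~\ref{time} implies (\ref{corrected}). It also implies (\ref{printed}) if $D\leq n^2W^{3/2}\sqrt m$, and so if $m\leq n^4W^3$.

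At the price of a larger polynomial, Inequality (\ref{key}) lets us remove both the independence assumption and the parameter $W$.

\begin{proposition}\label{free}
Let $\alpha\geq1+\ln W$ and $0<\epsilon\leq1$. If all coefficients are $\phi$-smooth, with any joint distribution, then $\mathbb{E}[T]=O\big(\epsilon^{-1}\phi\,n^2m^2(nm+\ln\phi)^2\big)$.
\end{proposition}

On the other hand, no bound on $\mathbb{E}[T]$ is polynomial in $n,W,\phi$ and nearly linear in $m$.

\begin{proposition}\label{lower}
Let $\alpha=\alpha_0$, and fix $\epsilon>0$, $C>0$ and $1<\gamma<5/4$. There is a sequence of games on simple directed graphs, with independent $\phi$-smooth coefficients, for which
\[
\mathbb{E}[T]\big/\big((nW\phi)^Cm^\gamma\big)\longrightarrow\infty .
\]
If parallel edges are allowed, the same holds for $1<\gamma<3/2$. The long runs consist of best responses, and their initial profile and order of players do not depend on the random coefficients.
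\end{proposition}

The choice $C=4$, $\gamma=9/8$ refutes (\ref{printed}). With parallel edges, the exponent $3/2$ of $m$ in Theorem~\ref{time} is the least possible among bounds polynomial in $n$, $W$ and $\phi$.

\section{Conclusion}\label{sec5}

For affine costs, concavity gives a $(1+\ln W)$-APNE. For independent $\phi$-smooth coefficients, a union bound then shows that $\epsilon$-ABRD makes at most $4\phi(mW)^{3/2}/(\epsilon\alpha)$ iterations in expectation. We leave two questions open. The best exponent of $m$ on simple graphs lies between $5/4$ and $3/2$, and we have not determined it. Our lower bound also prescribes the order of the players, so a specially designed rule for selecting the next player might still achieve (\ref{printed}).

\newpage
\section*{Appendix}

Theorems~\ref{exist} and~\ref{time} do not depend on this appendix.

\subsection*{Proof of Proposition~\ref{free}}

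Put $a=\min_ea_e$ and $x_i=w_i\sum_{e\in P_i}a_e$. Then $x_i$ changes only when $i$ moves, and
\[
w_ia\leq x_i\leq w_im,\qquad x_i\leq c_i(P)\leq x_i+m.
\]
As $\alpha\geq1+\ln2>3/2$, a move of $i$ replaces $x_i$ by less than $\frac23(x_i+m)$. Call the move \textit{large} if $x_i>4m$ before it. A large move multiplies $x_i$ by less than $5/6$, and any other move keeps $x_i\leq4m$. So the large moves of a player precede its other moves, and there are at most $6\ln(m/a)$ of them.

The function $\Psi=\sum_i\min\{x_i,4m\}+\sum_eb_eh(w_e)$ takes values in $[0,5\alpha nm]$. Since $\sum_ix_i=\sum_ea_ew_e$, a move that is not large changes $\Psi$ and $\Phi$ equally. By (\ref{key}) it lowers $\Psi$ by more than $\epsilon\alpha a$. At most $5nm/(\epsilon a)$ such moves can occur in a row, so
\[
T\leq\Big(1+6n\ln\frac ma\Big)\Big(1+\frac{5nm}{\epsilon a}\Big)=O\Big(\frac{n^2m}{\epsilon a}\ln\frac{2m}a\Big).
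\]
Also $T\leq2^{nm}$, because $\Phi$ decreases and no profile repeats. By the union bound, $a$ has density at most $m\phi$. With $\tau=2^{-nm}/(m\phi)$, the event $a\leq\tau$ contributes at most $1$ to $\mathbb{E}[T]$, and hence
\[
\mathbb{E}[T]\leq1+O\Big(\frac{n^2m}\epsilon\ln\frac{2m}\tau\Big)\int_\tau^1\frac{m\phi}u\,du .
\]
This is $O\big(\epsilon^{-1}\phi\,n^2m^2(nm+\ln\phi)^2\big)$. \qed

\subsection*{Proof of Proposition~\ref{lower}}

We build a counter with constant edge costs, called the \textit{skeleton}, and then imitate its edges by random ones. Let $p=2$ for simple graphs and $p=1$ if parallel edges are allowed, so that $\gamma<\gamma_p:=1+1/(2p)$. Fix an integer $s\geq1$ such that $d=(2p+1)s$ satisfies
\begin{equation}\label{depth}
11C+7\gamma+d\gamma/\gamma_p<d.
\end{equation}
Let $r$ be an even integer tending to infinity. Implied constants may depend on $d$. Put
\[
k=r^d,\qquad q=r^2k,\qquad G_\ell=q^{\ell-s},\qquad F_\ell=rkG_\ell\qquad(0\leq\ell\leq d).
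\]
Thus $G_\ell=rF_{\ell-1}$ for $\ell\geq1$.

\paragraph{The skeleton.}
For $0\leq\ell\leq d$ and $1\leq j\leq k$, \textit{lane} $(\ell,j)$ is a directed path with edges $f_{\ell,j},g_{\ell,j,1},\dots,g_{\ell,j,k}$ in this order. The lanes are vertex-disjoint. The edge $f_{\ell,j}$ costs $(1+j/k)F_\ell$, and each $g_{\ell,j,i}$ costs $G_\ell$. Each of the following players has its own new source and sink.
\begin{itemize}
\item The \textit{leader} $L_\ell$ of level $\ell$ ($0\leq\ell\leq d$) has weight $r^{2\ell}$. Its option $j$ is lane $(\ell,j)$.
\item The \textit{helper} $H_{\ell,i}$ of level $\ell$ ($1\leq\ell\leq d$, $1\leq i\leq k$) has weight $r^{2\ell-1}$. Its option $j$ is $g_{\ell,j,i}$, followed by $f_{\ell-1,i}$ if $j$ is odd.
\item The player $X$ has weight $r^{2d+1}$. Its only option is $f_{d,2}$.
\end{itemize}
We complete each option to a source--sink path by two or three \textit{links} of cost $G_0$. The odd options of a helper have their last link in common. Every player also gets a \textit{parking edge} of cost $rF_d$ from its source to its sink.

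No edge enters a source or leaves a sink. The only links between lanes go from the head of $g_{\ell,j,i}$, with $j$ odd, to the start of lane $(\ell-1,i)$. It follows that the paths of a player are exactly its options and its parking edge. Each edge is available to at most two players, and if there are two, their weights have ratio $r$.

Call lane $(\ell,j)$ \textit{hosted} if a player other than $L_\ell$ uses $f_{\ell,j}$. That player is $H_{\ell+1,j}$ or $X$. Call a move \textit{clear} if it divides the mover's cost by at least $r/6$, and every other path of the mover costs at least $1+1/(10k)$ times the chosen one. For large $r$ the following moves are clear.

\begin{enumerate}
\item \textit{A helper $H_{\ell,i}$ switches to option $j$ while $L_\ell$ uses option $j$.} It then pays at most $G_\ell/r+2F_{\ell-1}+3G_0\leq6G_\ell/r$. All its other paths cost at least $G_\ell$.

\item \textit{A leader $L_\ell$ switches from its parking edge or an unhosted lane to the hosted lane of least index, while no helper of level $\ell$ uses a hosted lane of level $\ell$.} A hosted lane $(\ell,j)$ costs it
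\[
\frac{(1+j/k)F_\ell}{r+1}+kG_\ell+2G_0\leq\frac{5F_\ell}r ,
\]
and the left side grows with $j$ in steps of at least $F_\ell/(2kr)$. All its other paths cost at least $F_\ell$.

\item \textit{The leader $L_d$ switches to option $1$ while everybody is parked, or $X$ leaves its parking edge.} The cost falls from $rF_d$ to at most $5F_d$. In the first case, the cost of option $j$ grows with $j$ in steps of $F_d/k$.
\end{enumerate}

\paragraph{A long sequence of clear moves.}
Let $\sigma(j)=1$ for odd $j$ and $\sigma(j)=k$ for even $j$, and note that $k$ is even. We define a procedure $U(\ell)$, where $U(0)$ does nothing. It is called when $L_\ell$ has just moved from option $j$ to an option $j'$ of the other parity, the helpers of level $\ell$ use option $j$, and all players of lower levels use option $\sigma(j)$. It ends with those helpers at $j'$ and all players of lower levels at $\sigma(j')$.
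\begin{itemize}
\item If $j'$ is odd, $H_{\ell,1}$ moves to $j'$, then $L_{\ell-1}$ moves from $k$ to $1$, and $U(\ell-1)$ is called. Afterwards the other helpers of level $\ell$ move to $j'$.
\item If $j'$ is even, do the following for $i=1,\dots,k$. The helper $H_{\ell,i}$ moves to $j'$, so that the hosted lanes of level $\ell-1$ are those of index above $i$. If $i<k$, then $L_{\ell-1}$ moves from $i$ to $i+1$, and $U(\ell-1)$ is called.
\end{itemize}
By induction on $\ell$, each call starts and ends as described, and all its moves are of types 1 and 2. A call with $j'$ even makes at least $k$ moves, and $k/2$ of its recursive calls again have an even target. It therefore makes at least $(k/2)^\ell$ moves in total.

Now start with everybody parked. Let $L_d$, the helpers of level $d$, $L_{d-1}$, the helpers of level $d-1$, and so on down to $L_0$, take option $1$ in this order. Then let $X$ leave its parking edge, let $L_d$ move to option $2$, and call $U(d)$. This is a fixed sequence of at least $(k/2)^d$ clear moves.

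\paragraph{Random coefficients.}
Put $\eta=1/(20k)$ and $\phi=16W^2/\eta$. Replace each skeleton edge, of cost $B$ say, by $k\lceil B^{-2p}\rceil$ internally disjoint \textit{routes} of $t=p\lceil2B\rceil$ edges each. For $p=2$ the resulting graph is simple. On these edges, let $a_e$ and $b_e-B/t$ be uniform on $[0,1/\phi]$, all independently. As $B/t\leq1/2$, the coefficients are $\phi$-smooth.

At load $x$ a route has total cost $B+\nu(x)$, where $\nu$ is affine with nonnegative coefficients. Call the route \textit{good} if $\nu(W)\leq\eta B$, and \textit{excellent} if $\nu(W)\leq\eta B/W=16WB/\phi$.

If $B\geq1/2$, then $t\leq8B$ and $\nu(W)\leq2Wt/\phi$, so every route is excellent. If $B<1/2$, then $t=p$, and a route is excellent when its $2p$ uniform variables are all at most $B/\phi$. This has probability $B^{2p}$, so the skeleton edge lacks an excellent route with probability at most $e^{-k}$. There are $O(k^2)$ skeleton edges. Hence, for large $r$, all of them have excellent routes with probability at least $1/2$. Assume that this event occurs.

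Start each player on a fixed route of its parking edge, and let the players make best responses in the order given above. We claim that they follow the skeleton sequence, that all routes in use are good, and that two users of a skeleton edge always use the same route. This holds initially, since $rF_d\geq1/2$.

For the induction step, consider the cheapest route of a skeleton edge for a mover of weight $w$. If another player uses that skeleton edge, sharing its route costs at most $(1+\eta)Br/(r+1)<B$, so that route is the unique cheapest. Otherwise the cheapest route minimizes $\nu(w)$. Comparison with an excellent route gives $\nu(W)\leq W\nu(w)\leq\eta B$, so it is good. In both cases the mover's price lies between $1$ and $1+\eta$ times its price in the skeleton. Since $\eta<1/(10k)$, every best response follows the prescribed clear move, which proves the claim.

Each of these moves divides the mover's cost by at least $r/(6(1+\eta))$. For large $r$ this exceeds $(1+\epsilon)\alpha_0$, because $W=O(k^3)$ and so $\alpha_0=O(\log r)$. The sequence is thus the beginning of a run of $\epsilon$-ABRD, and $\mathbb{E}[T]\geq\frac12(k/2)^d$.

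\paragraph{The size of the game.}
We have $n=O(k)$, $W=O(k^3)$ and $\phi=O(k^7)$. The skeleton costs lie between $q^{-s}$ and $rF_d=q^{2ps+1}$, so each skeleton edge is replaced by $O(kq^{2ps+1})$ edges. Moreover $q\leq k^2$ and $q^d=k^{d+2}$, which gives $q^{2ps}=k^{(d+2)/\gamma_p}\leq k^{2+d/\gamma_p}$. Hence $m=O(k^{7+d/\gamma_p})$, and by (\ref{depth}),
\[
(nW\phi)^Cm^\gamma=O\big(k^{11C+7\gamma+d\gamma/\gamma_p}\big)=o(k^d).
\]
Together with $\mathbb{E}[T]\geq\frac12(k/2)^d$, this proves the proposition. \qed

\end{document}
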